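\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rsub}{R^{\mathrm{sub}}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Location Families Exhibit Every Trade-off\\ Between Learnability and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the total variation error of distribution learning can depend on the sample size $n$ and the corruption level $\eta$. We show that every dependence which occurs for any class, on any domain, already occurs for the translates of a single known distribution on the real line, up to constant factors and an additive $O(\eta+1/n)$. We also determine which dependences occur: apart from monotonicity, the only constraint is that corruption below $1/n$ goes unnoticed.

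In particular, the separation between realizable and agnostic learning of Ben-David, Bie, Kamath, and Lechner holds for a one-dimensional location family. For location families with smooth densities, which are always agnostically learnable, the realizable sample complexity can be nearly linear while the agnostic one grows arbitrarily fast. We also give an explicit separating class: an unknown continuous signal, observed in Brownian noise that has been integrated a Poisson number of times.
\end{abstract}

\section{Introduction}

In distribution learning, we observe independent samples from an unknown member $p$ of a known class $\cC$, and must output a distribution that is close to $p$ in total variation distance~\cite{DL01}. The problem is called \emph{realizable} when the samples come from $p$ exactly. It is called \emph{robust}, or \emph{agnostic}, when they come from a distribution that is only within some distance $\eta$ of $p$.

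For many familiar classes the second problem is hardly more difficult than the first. Corruption adds $O(\eta)$ to the error and leaves the number of samples essentially unchanged. Ben-David, Bie, Kamath, and Lechner~\cite{BBKL23} discovered that this is not a general law. They built a class that is learnable but not robustly learnable, even against an adversary who can only remove probability mass. Each member of their class places a small mass on a point that no other member uses. The learner waits to see that point, and the adversary deletes it.

Their example leaves open how far the phenomenon extends. One might hope that it disappears for classes with some structure. One might also hope that the realizable sample complexity controls the robust one whenever the latter is finite. A natural test for both hopes is the setting of Huber's founding paper on robust statistics~\cite{Huber64}, the \emph{location family}. Here every sample has the form $\theta+Y$, the law of the noise $Y$ is known, and the only unknown is one real number $\theta$. All members of the class have the same shape, and every $\theta\in\R$ must be handled.

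We ask: which relationships between sample size, corruption level, and error are possible for a class of distributions, and which of them are possible for a location family? We answer both questions up to constant factors, above the error level $\eta+1/n$.
\begin{itemize}
\item We characterize the functions of $n$ and $\eta$ that are the optimal error of some class.
\item We show that each of them is the optimal error of a location family on $\R$.
\end{itemize}
Thus restricting to location families rules out nothing, and both hopes fail.

\subsection{Definitions of Learnability}
\label{sec:defs}

A distribution $q$ is an \emph{$\eta$-corruption} of $p$ if $\dtv(p,q)\le\eta$. It is a \emph{subtractive $\eta$-corruption} of $p$ if $(1-\eta)q\le p$ as measures, which is a stronger condition. Learners are measurable, may be randomized, and may output distributions outside the class. We begin with the qualitative notions of~\cite{BBKL23}.

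\begin{definition}[Learnability and robust learnability]
A class $\cC$ is \emph{$\alpha$-robustly learnable} if there are a learner and a \emph{sample complexity} $n(\eps,\delta)$ with the following property. For all $\eps,\delta\in(0,1)$, $\eta\ge0$, $p\in\cC$, and every $\eta$-corruption $q$ of $p$, given at least $n(\eps,\delta)$ samples from $q$, the learner outputs $h$ with $\dtv(h,q)\le\alpha\eta+\eps$ with probability at least $1-\delta$. The class is \emph{subtractive $\alpha$-robustly learnable} if this holds for subtractive corruptions, and \emph{learnable} if it holds for $\eta=0$. We omit $\alpha$ to mean ``for some $\alpha$''.
\end{definition}

Our results concern the whole error curve, which we record as follows.

\begin{definition}[Optimal error]
Let $R_\cC(n,\eta)$ be the infimum of all $\eps$ for which some learner, given $n$ samples from any $\eta$-corruption of any $p\in\cC$, outputs $h$ with $\dtv(h,p)\le\eps$ with probability at least $2/3$. Define $\Rsub_\cC(n,\eta)\le R_\cC(n,\eta)$ in the same way using subtractive corruptions, and put
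\[
\overline R_\cC(n,\eta)=\min\{1,\;R_\cC(n,\eta)+\eta+1/n\}.
\]
For two functions of $(n,\eta)$, write $R\approx R'$ if there is an absolute constant $K\in\mathbb N$ such that, for all $n\ge1$ and $\eta\in[0,1)$,
\[
R(Kn,\eta/K)\le K R'(n,\eta)\qquad\text{and}\qquad R'(Kn,\eta/K)\le K R(n,\eta).
\]
\end{definition}

The distances from $h$ to $p$ and to $q$ differ by at most $\eta$. Hence an $\alpha$-robustly learnable class has $\lim_n R_\cC(n,\eta)\le(\alpha+1)\eta$, and likewise in the subtractive case.

\begin{definition}[Location family]
For a distribution $\mu$ on a vector space, let $\mu_\theta$ be the law of $\theta+Y$ with $Y\sim\mu$. The \emph{location family} $\cL_\mu$ consists of $\mu_\theta$ for all $\theta$ in the space.
\end{definition}

\begin{definition}[Profile]
A \emph{profile} is a function $\rho:(0,\infty)^2\to(0,1]$ that is nonincreasing in its first argument, nondecreasing in its second, and satisfies $\rho(m,\eta)\ge\min\{\eta,1\}$.
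\end{definition}

\subsection{Results and Techniques}
\label{sec:results}

Our main result is that location families on the line can imitate every class.

\begin{theorem}[Informal]\label{inf:universal}
For every class $\cC$ there is a location family $\cL$ on $\R$ with $R_\cL\approx\Rsub_\cL\approx\overline R_\cC$. If $\cC$ is $\alpha$-robustly learnable, the noise can be given a bounded $C^\infty$ density, with constants that depend on $\alpha$.
\end{theorem}

We deduce this from a description of all possible error curves. Error cannot increase with more samples or decrease with more corruption. Also, $n$ samples are unlikely to be affected by corruption much smaller than $1/n$. There are no further constraints.

\begin{theorem}[Informal]\label{inf:profile}
Up to $\approx$, the functions $\overline R_\cC$ are exactly the functions $\rho(n,\eta+1/n)$ with $\rho$ a profile. Each of them is attained by a location family on $\R$.
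\end{theorem}

For instance, there is a location family with realizable error $\Theta(1/\sqrt n)$ whose error under corruption is $\Theta(\sqrt\eta)$ however large $n$ is. This is the worst possible behavior at that realizable rate. There is another for which error $O(\eta\log(1/\eta))$ takes $O(1/\eta)$ samples, while error $O(\eta)$ is attainable but takes exponentially many.

As in~\cite{BBKL23}, rare samples carry information that common samples lack. Two new difficulties arise. First, a location family has no identifying points to hand out, since all information about $\theta$ must pass through additive noise. Second, we must prescribe a sample size for every pair of an error level and a corruption level, using one noise distribution. We divide the digits of $\theta$ into \emph{types}, so that knowing the first $j$ types gives error about $4^{-j}$. We divide the noise into \emph{levels}, with level $i$ having probability about $4^{-i}$. A sample of level $i$ reveals a tunable fraction of the information in each digit of type $j$. An adversary can delete the levels rarer than $\eta$, while the more common levels can be decoded in spite of arbitrary corruption. The details are in Section~\ref{sec:profiles}.

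Two choices of profile give the following separations.

\begin{theorem}[Informal]\label{inf:separation}
Some location family on $\R$ is learnable from nearly $1/\eps$ samples, but is not subtractive robustly learnable. Some location family with a bounded $C^\infty$ density is learnable from nearly $1/\eps$ samples and is robustly learnable, but its robust sample complexity exceeds any prescribed function of $1/\eps$.
\end{theorem}

These examples are extremal (Proposition~\ref{prop:limits}). The first can have neither a density nor sample complexity $O(1/\eps)$, and the second cannot be unimodal. The second also contrasts with additive corruption, for which the reduction of~\cite[Theorem~3.1]{BBKL23} has only polynomial overhead.

The noise in these theorems is designed for the purpose. In a function space, a separation arises from standard ingredients.

\begin{theorem}[Informal]\label{inf:brownian}
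Let the noise be Brownian motion integrated a $\mathrm{Poisson}(1)$ number of times. Its location family on $C[0,1]$ is learnable from $\eps^{-1-o(1)}$ samples, but is not subtractive robustly learnable.
\end{theorem}

The formal statements are located as follows:
\begin{itemize}
\item every profile is attained by a location family (Theorem~\ref{thm:main});
\item every class has a profile, so location families are universal (Theorem~\ref{thm:universal});
\item learnability neither implies robust learnability nor bounds its cost on the line (Theorem~\ref{thm:separation});
\item integrated Brownian noise separates the two notions (Theorem~\ref{thm:brownian}).
\end{itemize}

\paragraph{Scope.} Our lower bounds hold for subtractive corruption, against improper learners that know $\eta$. The matching upper bound holds for general corruption, and is attained by a proper learner that does not know $\eta$. The loss is always total variation distance, not $|\hat\theta-\theta|$. We do not consider running time, and the characterization says nothing about errors below $\eta+1/n$.

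\subsection{Related Work}

The closest work is~\cite{BBKL23}. For every superlinear $g$, its Theorem~2.1 gives a class on $\mathbb N\times\mathbb N$ that is learnable from $g(1/\eps)\log(1/\delta)$ samples and is not subtractive robustly learnable. The idea of placing the decisive information in a part that is light enough to delete is taken from there. Lechner, Bie, and Kamath~\cite{LBK25} showed that the same class is not learnable against adaptive additive adversaries. The class builds on work of Lechner and Ben-David~\cite{LB23}, who showed that realizable sample complexities can grow arbitrarily fast. We obtain matching upper and lower bounds for a prescribed function of both $n$ and $\eta$, and we do so within location families.

In the positive direction, realizable and agnostic learnability coincide in many supervised settings~\cite{HKLM22}. For distributions, finite covers give robust learners~\cite{Yatracos85,DL01}, and Chen, Gao, and Ren~\cite{CGR16} develop a general theory of contaminated minimax rates from robust tests.

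For uncorrupted location estimation, Compton and Valiant~\cite{CV25} show that the two-point testing rate is nearly attainable for unimodal noise, but not for all symmetric noise. Their hard instance is a uniform distribution with a random half of its support removed. We use random supports in a similar way within each digit. That a few low-noise samples can determine the rate is familiar from entangled mean estimation~\cite{CDKL14}. Revealing a digit a fraction at a time is analogous to ramp secret sharing~\cite{BM84}. Our learner adapts to $\eta$ by intersecting confidence sets, in the manner of~\cite{Lepski90,JOR22}.

\section{Location Families Realize Every Profile}
\label{sec:profiles}

In this section we build a location family with a prescribed error curve.

\begin{theorem}[Formal version of the second part of Theorem~\ref{inf:profile}]\label{thm:main}
There is an absolute constant $K\in\mathbb N$ such that, for every profile $\rho$, some distribution $\mu$ on $\R$ has the following properties.
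\begin{enumerate}
\item There is a single estimator $\hat\theta$ such that, for all $n\ge1$, $\eta\in[0,1)$, $\delta\in(0,1)$ and $\theta\in\R$, given $n$ samples from any $\eta$-corruption of $\mu_\theta$, with probability at least $1-\delta$,
\[
\dtv(\mu_{\hat\theta},\mu_\theta)\le 20\,\rho\left(\frac nK,\;K\Big(\eta+\frac{\ln(2/\delta)}n\Big)\right).
\]
\item For all $n\ge1$ and $\eta\in[0,1)$,
\[
\Rsub_{\cL_\mu}(n,\eta)\ge\frac1{12}\,\rho\left(10n,\;\max\Big\{\eta,\frac1{10n}\Big\}\right).
\]
\end{enumerate}
If moreover $\lim_{m\to\infty}\rho(m,\eta)\le\alpha\eta$ for some $\alpha\ge1$ and all $\eta>0$, then $\mu$ can be chosen to have a bounded $C^\infty$ density, with $16\alpha$ in place of $12$.
\end{theorem}

We call the two assertions the \emph{general} and the \emph{smooth} version, and prove them together. The idea is to write numbers in a mixed radix with very large bases, and to give the noise independent digits at each level. A uniform noise digit hides the corresponding digit of $\theta$. A noise digit in base $b$ that is confined to a random set of density $b^{-a}$ reveals about an $a$ fraction of its bits, so that about $1/a$ samples are necessary and sufficient to recover it. In the general version every type of digit occurs infinitely often, which allows the required sample size to be infinite. We first record the sets that we need.

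\begin{lemma}\label{lem:sets}
There is a constant $b_*\ge12$ such that the following holds for every multiple of four $b\ge b_*$ and every $\gamma\in[b^{-1/5}/100,\,1]$. Some set $D\subseteq\{0,\dots,b/4-1\}$ satisfies
\[
|D|\ge\gamma b/32\qquad\text{and}\qquad |D\cap(D+s)|\le\gamma|D|\quad\text{for all integers }s\ne0.
\]
\end{lemma}

\begin{proof}
Include each element independently with probability $\gamma/4$. Then $|D|$ has mean $\gamma b/16$, and $|D\cap(D+s)|$ has mean at most $\gamma^2b/64$. Each choice affects each of these counts by at most $2$. By McDiarmid's inequality, a count deviates from its mean by more than $\gamma^2b/64$ with probability at most $2\exp(-\gamma^4b/2048)=2\exp(-\Omega(b^{1/5}))$. Only $|s|<b/4$ matters, so for large $b$ there is an outcome in which no count does. In that outcome $|D|\ge\gamma b/32$ and $|D\cap(D+s)|\le\gamma^2b/32\le\gamma|D|$.
\end{proof}

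\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define $\mu$ in three steps.

\emph{Digits.} Each position $k\ge1$ has a \emph{type} $\tau(k)$. In the general version the sequence of types is $1;\ 1,2;\ 1,2,3;\ \dots$, and in the smooth version $\tau(k)=k$. In both,
\begin{equation}\label{eq:types}
\tau(1)=1,\qquad\tau(k+1)\le\tau(k)+1,\qquad\tau(k)\le k.
\end{equation}
Choose bases $b_k\ge\max\{b_*,8^k\}$ that are multiples of four, and let $N_k=b_1\cdots b_k$, with $N_0=1$. In the smooth version we also require $b_k\ge10^{7m_k}$, where $m_k$ is an integer with
\begin{equation}\label{eq:mk}
\rho\big(m_k,\,4^{-k}/(2\alpha)\big)\le4^{-k}.
\end{equation}
Such an integer exists by the assumption on $\lim_m\rho(m,\eta)$.

\emph{Rates.} For $1\le j\le i$, let $M(i,j)$ be the least power of four $m\ge4^i$ with $\rho(m,4^{-i})\le4^{-j}$, or $\infty$ if there is none. Call $i$ a \emph{record} for $j$ if $M(i,j)$ is finite and is smaller than $M(i',j)$ for all $j\le i'<i$. Set $a(i,j)=4^i/M(i,j)\le1$ if $i$ is a record for $j$. Set $a(i,j)=0$ otherwise, including when $i<j$. For fixed $j$, the values of $M$ at records are distinct powers of four. Therefore, for every $\ell\ge0$,
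\begin{equation}\label{eq:records}
\sum_{i\le\ell}4^{-i}a(i,j)\le\frac43\max_{j\le i\le\ell}\frac1{M(i,j)},
\end{equation}
where an empty maximum is $0$.

\emph{Noise.} For $i\ge0$ and $k\ge1$, put $\gamma_{i,k}=b_k^{-a(i,\tau(k))/5}/100$ and
\[
D_{i,k}=\begin{cases}
\text{a set from Lemma~\ref{lem:sets} for $b_k$ and $\gamma_{i,k}$}&\text{if }\tau(k)\le i,\\
\{0,\dots,b_k/4-1\}&\text{if }\tau(k)=i+1,\\
\{0,\dots,b_k-1\}&\text{if }\tau(k)\ge i+2.
\end{cases}
\]
In all three cases $|D_{i,k}|\ge\gamma_{i,k}b_k/32$. Fix pairwise disjoint sets $O_i\subset4\mathbb Z$ with $O_0=\{0\}$ and $|O_i|=N_{i+1}$ for $i\ge1$. Draw a \emph{level} $I\ge0$ with
\[
\P[I=i]=w_i:=\tfrac34\cdot4^{-i},\qquad\text{so that}\qquad\P[I\ge i]=4^{-i}.
\]
Given $I=i$, draw an offset $o\in O_i$ and digits $z_k\in D_{i,k}$ uniformly and independently. Let $\mu$ be the law of
\begin{equation}\label{eq:noise}
Y=o+\sum_{k\ge1}\frac{z_k}{N_k}+\frac{\xi}{N_{i+1}}.
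\end{equation}
In the general version $\xi=0$. In the smooth version $\xi$ is independent of everything else and has a fixed $C^\infty$ density $\varphi$ supported in $[0,1]$.

Let $E_i\subseteq[0,1]$ be the compact set of all sums $\sum_kx_k/N_k$ with integer digits such that $0\le x_k\le b_k/4$ when $\tau(k)=i+1$, and $x_k\in D_{i,k}$ otherwise. Let $T_i=O_i+E_i$. If $I=i$, then
\begin{equation}\label{eq:support}
Y-o\in E_i,\text{ with such an expansion in which $x_k=z_k$ whenever $\tau(k)\le i$.}
\end{equation}
This is immediate in the general version. In the smooth version it holds because $Y-o-\sum_{k\le i}z_k/N_k$ lies between $0$ and $(b_{i+1}/4+1)/N_{i+1}$.

In the smooth version, given the level $i$ and the offset $o$, the noise has a $C^\infty$ density that is supported in $[o,o+1]$ and bounded by $N_{i+1}\|\varphi\|_\infty$. These intervals are separated from one another, and $|O_i|=N_{i+1}$ for $i\ge1$. So $\mu$ has a bounded $C^\infty$ density. The theorem now follows from Claims~\ref{claim:upper} and~\ref{claim:lower}.
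\end{proof}

\begin{claim}\label{claim:upper}
In both versions, $\mu$ satisfies part~1 of Theorem~\ref{thm:main}.
\end{claim}

The estimator looks for a shift that places enough samples in the support of every common level. A shift with a wrong digit can do so only if many noise digits fall in one of the small intersections of Lemma~\ref{lem:sets}.

\begin{claim}\label{claim:lower}
The distribution $\mu$ satisfies part~2 of Theorem~\ref{thm:main}, with $16\alpha$ in place of $12$ in the smooth version.
\end{claim}

Here we vary a single digit of $\theta$ and delete the rare levels. By~\eqref{eq:records}, the remaining samples together reveal only a fraction of that digit.

\subsection{Proof of Main Result}

We start with two lemmas about translation, which take care of carries between digits. We then prove the two claims.

\subsubsection{The Effect of a Shift}

For $d\in\R$, let $\sigma_k(d)$ be the integer in $(-b_k/2,b_k/2]$ that is congruent to $\lfloor N_kd+1/2\rfloor$ modulo $b_k$.

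\begin{lemma}\label{lem:shift}
Let $|d|\le1$, and let $Y$ be an outcome of~\eqref{eq:noise} with level $I$ and digits $(z_k)$. If $Y-d\in T_i$, then $I=i$ and:
\begin{enumerate}
\item[(a)] $z_k\in D_{i,k}\cap(D_{i,k}+\sigma_k(d))$ whenever $\tau(k)\le i$;
\item[(b)] $d=\sum_ke_k/N_k$ for integers $|e_k|<b_k$, with $e_k=\sigma_k(d)$ whenever $\tau(k)\le i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=o+x$ with $x\in E_I$ expanded as in~\eqref{eq:support}, and $Y-d=o'+x'$ with $o'\in O_i$ and $x'\in E_i$. Then $|o-o'|\le2$. Hence $o=o'$, $I=i$ and $d=x-x'$. Put $e_k=x_k-x'_k$.

Suppose $\tau(k)\le i$. Then $|e_k|<b_k/4$. By~\eqref{eq:types} we have $\tau(k+1)\le i+1$, so $|e_{k+1}|\le b_{k+1}/4$. Thus $N_kd$ is the sum of a multiple of $b_k$, the integer $e_k$, and a remainder of absolute value at most $1/4+1/b_{k+1}\le1/3$. It follows that $e_k=\sigma_k(d)$. This proves (b), and (a) follows from $z_k=x'_k+e_k$.
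\end{proof}

\begin{lemma}\label{lem:close}
Let $J\ge0$, and let $d=\sum_ke_k/N_k$ for integers $|e_k|<b_k$ with $e_k=0$ whenever $\tau(k)\le J$. Then $\dtv(\mu,\mu_d)\le5\cdot4^{-J}$.
\end{lemma}

\begin{proof}
We may assume $J\ge2$. The levels $i\ge J-1$ have total probability $4\cdot4^{-J}$. So it suffices to show that, given $I=i\le J-2$, the laws of $Y$ and $Y+d$ are within $4^{-J}$.

Call a maximal interval of positions of type at least $J$ a \emph{run}. By~\eqref{eq:types}, the first position $u$ of a run has type exactly $J$. All digits in a run are uniform on their full range. If the run ends at position $v$, its contribution to $Y$ is therefore uniform on the multiples of $1/N_v$ in $[0,1/N_{u-1})$. Its contribution to $d$ is a multiple of $1/N_v$, and has absolute value at most $1/N_u$ because $e_u=0$. Adding the latter to the former changes its law by at most $N_{u-1}/N_u=1/b_u$. The same bound holds for an infinite run, whose contribution to $Y$ is uniform on the interval $[0,1/N_{u-1}]$.

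The runs are independent of each other and of the remaining terms of~\eqref{eq:noise}, and $e_k=0$ outside the runs. The total change is thus at most $\sum_{u:\tau(u)=J}1/b_u\le\sum_{u\ge J}8^{-u}\le4^{-J}$.
\end{proof}

\subsubsection{Proof of Claim~\ref{claim:upper}}

\begin{proof}
Given samples $X_1,\dots,X_n$, define the compact sets
\[
\Theta_i=\big\{\theta'\in\R:\ X_t-\theta'\in T_i\text{ for at least $nw_i/2$ indices }t\big\}.
\]
Take the largest $i\le n$ for which $\Theta_0\cap\dots\cap\Theta_i$ is nonempty, and let $\hat\theta$ be the least element of this intersection. If $\Theta_0$ is empty, let $\hat\theta=0$.

\emph{Parameters of the analysis.} Let $c$ be a large integer constant, $K=4c$, and $\bar\eta=\eta+\ln(2/\delta)/n$. If $c\bar\eta>1$, the claimed bound equals $20$ and there is nothing to prove. Otherwise let $\ell\ge0$ be the largest integer with $4^{-\ell}\ge c\bar\eta$. For $c$ large,
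\begin{equation}\label{eq:ell}
4^{-\ell}\le K\bar\eta,\qquad\eta\le w_\ell/20,\qquad nw_\ell\ge\tfrac34c\ln(2/\delta),\qquad4^\ell\le n/256.
\end{equation}
Let $r=\rho(n/256,4^{-\ell})$, and let $J$ be the largest integer with $r\le4^{-J}$. Since $4^{-\ell}\le r\le1$, we have $0\le J\le\ell$.

The interval $[n/256,n/64)$ contains a power of four, so $M(\ell,j)\le n/64$ for all $1\le j\le J$. For each such $j$, let $i_j$ be the first minimizer of $M(\cdot,j)$ on $\{j,\dots,\ell\}$. It is a record for $j$, and
\begin{equation}\label{eq:enough}
a(i_j,j)\cdot nw_{i_j}=\frac{3n}{4M(i_j,j)}\ge48.
\end{equation}

\emph{Three likely events.} Independently for each $t$, couple $X_t$ with a draw $Y_t$ from~\eqref{eq:noise} so that $\P[X_t\ne\theta+Y_t]\le\eta$. Call $t$ \emph{clean} if $X_t=\theta+Y_t$. Consider the following events.
\begin{enumerate}
\item[(i)] At most $nw_\ell/10$ indices are not clean.
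\item[(ii)] For every $i\le\ell$, at least $0.95\,nw_i$ of the $Y_t$ have level $i$.
\item[(iii)] For every $k$ with $\tau(k)\le J$ and every nonzero integer $s\in(-b_k/2,b_k/2]$, writing $i=i_{\tau(k)}$, fewer than $nw_i/4$ of the $Y_t$ have level $i$ and $k$th digit in $D_{i,k}\cap(D_{i,k}+s)$.
\end{enumerate}
By the Chernoff bounds (Proposition~\ref{prop:chernoff}), (i) fails with probability at most $e^{-nw_\ell/60}$, and (ii) fails with probability at most $\sum_{i\le\ell}e^{-nw_i/800}$. For fixed $k$ and $s$, the count in (iii) is binomial with mean at most $\gamma_{i,k}nw_i$. By~\eqref{eq:enough}, it reaches $nw_i/4$ with probability at most
\[
(4e\gamma_{i,k})^{nw_i/4}\le e^{-nw_i/2}\,b_k^{-a(i,\tau(k))\,nw_i/20}\le e^{-nw_\ell/2}\,b_k^{-2}.
\]
Summing over $s$ and $k$, event (iii) fails with probability at most $e^{-nw_\ell/2}$. By~\eqref{eq:ell}, for $c$ large all three events hold with probability at least $1-\delta$. Assume from now on that they do.

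\emph{Decoding.} By (i) and (ii), for each $i\le\ell$ at least $0.85\,nw_i$ clean indices have level $i$. Hence $\theta\in\Theta_0\cap\dots\cap\Theta_\ell$. Since $\ell\le n$, the estimate $\hat\theta$ also lies in this intersection. Let $d=\hat\theta-\theta$.

Since $0.85\,w_0+w_0/2>1$, some clean index $t$ of level $0$ has $X_t-\hat\theta\in T_0$. For this index both $Y_t$ and $Y_t-d$ lie in $[0,1]$, so $|d|\le1$.

By (i), for every $i\le\ell$ at least $0.4\,nw_i$ clean indices satisfy $Y_t-d\in T_i$. Let $\tau(k)\le J$ and take $i=i_{\tau(k)}\ge\tau(k)$. By Lemma~\ref{lem:shift}(a), all of these $Y_t$ have level $i$ and $k$th digit in $D_{i,k}\cap(D_{i,k}+\sigma_k(d))$. Event (iii) then forces $\sigma_k(d)=0$.

Finally, Lemma~\ref{lem:shift}(b) with $i=\ell\ge J$ shows that $d$ satisfies the hypothesis of Lemma~\ref{lem:close}. We conclude that
\[
\dtv(\mu_{\hat\theta},\mu_\theta)\le5\cdot4^{-J}\le20r\le20\,\rho(n/K,K\bar\eta).\qedhere
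\]
\end{proof}

\subsubsection{Proof of Claim~\ref{claim:lower}}

\begin{proof}
Let $\lambda=\max\{\eta,1/(10n)\}$ and $r=\rho(10n,\lambda)$. Choose integers $\ell\ge0$ and $j\ge1$ with
\[
4^{-\ell-1}<\lambda\le4^{-\ell}\qquad\text{and}\qquad4^{-j}<r\le4^{1-j}.
\]
Suppose first that some position $k$ has $\tau(k)=j$ and $b_k\ge10^{7n}$. This is always the case in the general version. We show that no learner achieves error $4^{-j}/3$, which is at least $r/12$. Let $\theta_s=s/N_k$ for $s=0,\dots,b_k-1$.

\emph{An accurate learner identifies $s$.} Let $s\ne s'$ and $d=\theta_s-\theta_{s'}$. Then $|d|\le1$ and $\sigma_k(d)\ne0$. The set $\theta_s+T_j$ has probability at least $w_j$ under $\mu_{\theta_s}$. Under $\mu_{\theta_{s'}}$ it has probability $\P[Y-d\in T_j]$, which is at most $\gamma_{j,k}w_j\le w_j/100$ by Lemma~\ref{lem:shift}(a). Therefore
\[
\dtv(\mu_{\theta_s},\mu_{\theta_{s'}})\ge0.99\,w_j>\tfrac23\cdot4^{-j},
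\]
and an output within $4^{-j}/3$ of $\mu_{\theta_s}$ determines $s$.

Let $q_s$ be the law of $\theta_s+Y$ conditioned on $I\le\ell$. The conditioning removes mass $4^{-\ell-1}<\lambda$. If $\lambda=\eta$, then $q_s$ is a subtractive $\eta$-corruption of $\mu_{\theta_s}$. Otherwise $\lambda=1/(10n)$, and $q_s^n$ is within $1/10$ of the law $\mu_{\theta_s}^n$ of an uncorrupted sample. In both cases, a learner with error $4^{-j}/3$ would recover every $s$ from $n$ samples of $q_s$ with probability at least $2/3-1/10>1/2$.

\emph{The sample does not identify $s$.} For $i\le\ell$ and $m\le10n$ we have $\rho(m,4^{-i})\ge r>4^{-j}$. Hence $M(i,j)>10n$ whenever $j\le i\le\ell$. Let $I_1,\dots,I_n$ be the levels of the samples. Their law does not depend on $s$, and $\P[I_t=i]=w_i/(1-4^{-\ell-1})\le4^{-i}$ for $i\le\ell$. By~\eqref{eq:records}, the sum $A=\sum_ta(I_t,j)$ has mean at most $2/15$. So $\P[A>1]\le2/15$.

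Given level $i$, the variable $\theta_s+Y$ is obtained from~\eqref{eq:noise} by replacing $z_k$ with $z_k+s$, which is uniform on a subset of $\{0,\dots,2b_k-1\}$ of size $|D_{i,k}|$. Let $Q_i$ be the law obtained by replacing $z_k$ with a uniform element of $\{0,\dots,2b_k-1\}$ instead. It does not depend on $s$, and as measures,
\[
\mathrm{Law}(\theta_s+Y\mid I=i)\le\frac{2b_k}{|D_{i,k}|}\,Q_i\le6400\,b_k^{a(i,j)/5}\,Q_i.
\]
Fix levels with $A\le1$. For every $s$, the conditional law of the sample is at most $6400^nb_k^{1/5}$ times the probability measure $Q_{I_1}\otimes\dots\otimes Q_{I_n}$. Under this measure, the probabilities of the $b_k$ possible guesses sum to at most one. So the conditional probability of guessing correctly, averaged over $s$, is at most $6400^nb_k^{-4/5}\le1/10$. The overall average is at most $2/15+1/10<1/2$, a contradiction.

\emph{The smooth version.} If $\lambda\le4^{-j}/(2\alpha)$, then $\rho(10n,4^{-j}/(2\alpha))\ge r>4^{-j}$, and~\eqref{eq:mk} gives $10n<m_j$. The argument above then applies with $k=j$.

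Otherwise $\lambda>r/(8\alpha)$. Since $\mu$ has a density, $\dtv(\mu,\mu_\theta)$ is continuous in $\theta$. It vanishes at $0$ and tends to $1$ as $\theta\to\infty$, so it equals $\lambda$ for some $\theta$. If $\lambda=\eta$, then $\min\{\mu,\mu_\theta\}/(1-\eta)$ is a subtractive $\eta$-corruption of both $\mu$ and $\mu_\theta$. If $\lambda=1/(10n)$, then $\dtv(\mu^n,\mu_\theta^n)\le1/10$. In neither case can a learner have error below $\lambda/2$ with probability $2/3$ for both distributions. Hence $\Rsub_{\cL_\mu}(n,\eta)\ge\lambda/2\ge r/(16\alpha)$.
\end{proof}

\section{Location Families Are Universal}
\label{sec:universal}

We now show that profiles account for all classes.

\begin{theorem}[Formal version of Theorems~\ref{inf:universal} and~\ref{inf:profile}]\label{thm:universal}\leavevmode
\begin{enumerate}
\item For every class $\cC$ there is a profile $\rho$ with $\overline R_\cC(n,\eta)\approx\rho(n,\eta+1/n)$.
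\item For every profile $\rho$ there is a location family $\cL$ on $\R$ with $\Rsub_\cL\approx R_\cL\approx\overline R_\cL\approx\rho(n,\eta+1/n)$.
\item For every class $\cC$ there is a location family $\cL$ on $\R$ with $\Rsub_\cL\approx R_\cL\approx\overline R_\cC$. If $\cC$ is $\alpha$-robustly learnable, its noise can be chosen to have a bounded $C^\infty$ density, and the constants in $\approx$ then depend only on $\alpha$.
\end{enumerate}
\end{theorem}

The one additional ingredient is the elementary fact that very small corruption is harmless.

\begin{lemma}\label{lem:free}
For every class $\cC$, $n\ge1$ and $\eta\ge0$, we have $R_\cC\big(100n,\,\eta+\frac1{20n}\big)\le3R_\cC(n,\eta)$.
\end{lemma}

\begin{proof}
Take a learner with error $\eps$ for $n$ samples and corruption $\eta$. Let $p\in\cC$ and $\dtv(p,q)\le\eta+1/(20n)$. Some mixture $q'$ of $p$ and $q$ has $\dtv(p,q')\le\eta$ and $\dtv(q',q)\le1/(20n)$. So on $n$ samples from $q$, the learner has error at most $\eps$ with probability at least $2/3-1/20>0.6$. Apply Proposition~\ref{prop:majority} with $100$ batches.
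\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
All functions in the statement are nonincreasing in $n$ and nondecreasing in $\eta$, so constants in $\approx$ may be enlarged freely.

For part~1, let $\rho(m,\eta)=\min\{1,R_\cC(\lceil m\rceil,\eta)+\eta\}$. This is a profile, and $\overline R_\cC(n,\eta)\le\rho(n,\eta+1/n)$. Lemma~\ref{lem:free} gives $\rho\big(100n,\frac\eta{100}+\frac1{100n}\big)\le3\overline R_\cC(n,\eta)$.

For part~2, take $\cL$ and $K$ from Theorem~\ref{thm:main}, and set $\delta=1/3$. Since $\ln6<2$ and $\max\{\eta,1/(10n)\}\ge(\eta+1/n)/11$, we get
\[
R_\cL\Big(2Kn,\frac\eta{2K}\Big)\le20\,\rho\Big(n,\eta+\frac1n\Big),\qquad
\rho\Big(11n,\frac\eta{11}+\frac1{11n}\Big)\le12\,\Rsub_\cL(n,\eta).
\]
Together with $\Rsub_\cL\le R_\cL\le\overline R_\cL$ and $\rho(n,\eta+1/n)\ge\min\{1,\eta+1/n\}$, these prove all the equivalences.

Part~3 follows by combining the first two. If $\cC$ is $\alpha$-robustly learnable, the profile in part~1 has $\lim_m\rho(m,\eta)\le(\alpha+2)\eta$, so the smooth version of Theorem~\ref{thm:main} applies.
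\end{proof}

\section{Learnable Location Families Need Not Be Robustly Learnable}
\label{sec:separation}

The first part of the next theorem matches the sample complexity in~\cite[Theorem~2.1]{BBKL23} up to a constant factor. The second part shows that robustness can be arbitrarily expensive even when it is possible.

\begin{theorem}[Formal version of Theorem~\ref{inf:separation}]\label{thm:separation}
Let $g:[1,\infty)\to[1,\infty)$ satisfy $g(t)\ge t$ and $g(t)/t\to\infty$, and let $F:(0,\infty)\to(0,\infty)$ be nondecreasing. There are distributions $\mu$ and $\nu$ on $\R$ whose location families are learnable with sample complexity $O(g(1/\eps)\ln(2/\delta))$, such that:
\begin{enumerate}
\item $\cL_\mu$ is not subtractive $\alpha$-robustly learnable for any $\alpha$;
\item $\nu$ has a bounded $C^\infty$ density and $\cL_\nu$ is $3$-robustly learnable, but for every $\alpha$, every subtractive $\alpha$-robust learner for $\cL_\nu$ has $n(\eps,1/3)>F(1/\eps)$ for all sufficiently small $\eps$.
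\end{enumerate}
\end{theorem}

\begin{proof}
With the convention $\inf\emptyset=1$, define
\[
\omega_0(\eta)=\inf\{\eps/20:\ 0<\eps\le1,\ g(1/\eps)\le1/\eta\},\qquad
\omega(\eta)=\min\big\{1,\max\{\eta,\omega_0(\eta)\}\big\}.
\]
The function $\omega$ is nondecreasing, and $\omega(\eta)\le\eps/20$ whenever $\eta\le1/(20g(1/\eps))$. In particular $\omega(\eta)\to0$ as $\eta\to0$. By part~1 of Theorem~\ref{thm:main}, any profile with $\rho(m,\eta)\le\omega(\eta)$ yields a family that is learnable from $\lceil20Kg(1/\eps)\ln(2/\delta)\rceil$ samples.

We also have $\omega(\eta)/\eta\to\infty$ as $\eta\to0$. Indeed, fix $A>0$. If $\eta$ is small and $\eps\le A\eta$, then $g(1/\eps)>A/\eps\ge1/\eta$. Hence $\omega_0(\eta)\ge A\eta/20$.

For $\mu$, use the profile $\rho(m,\eta)=\omega(\eta)$. Then $\Rsub_{\cL_\mu}(n,\eta)\ge\omega(\eta)/12$ for all $n$. This exceeds $(\alpha+1)\eta$ when $\eta$ is small.

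For $\nu$, with the convention $\sup\emptyset=0$, use the profile
\[
\rho(m,\eta)=\max\Big\{\min\{\eta,1\},\ \sup\big\{\omega(\eta'):0<\eta'\le\eta,\ m\le10F(1/\eta')\big\}\Big\}\le\omega(\eta).
\]
For any $\eta_0>0$, the supremum is at most $\omega(\eta_0)$ once $m>10F(1/\eta_0)$. So $\lim_m\rho(m,\eta)\le\eta$, and the smooth version of Theorem~\ref{thm:main} applies with constant $16$. For $n\le F(1/\eps)$ it gives $\Rsub_{\cL_\nu}(n,\eps)\ge\omega(\eps)/16$, which exceeds $(\alpha+2)\eps$ when $\eps$ is small. But a subtractive $\alpha$-robust learner shows that $\Rsub_{\cL_\nu}(n(\eps,1/3),\eps)\le(\alpha+2)\eps$. The family $\cL_\nu$ is $3$-robustly learnable by the next proposition.
\end{proof}

The following facts mark the limits of such examples. They follow from standard arguments, which we include for completeness.

\begin{proposition}\label{prop:limits}\leavevmode
\begin{enumerate}
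\item If $\mu$ has a density on $\R$, then $\cL_\mu$ is $3$-robustly learnable.
\item If the density is unimodal, then $R_{\cL_\mu}(n,\eta)\le2\eta+O(1/\sqrt n)$.
\item Every class with $R_\cC(n,0)=O(1/n)$ is robustly learnable.
\end{enumerate}
\end{proposition}

\begin{proof}
For part~1 we may assume $\eta<1/3$. Choose $L$ with $\mu([-L,L])\ge0.9$. An $\eta$-corruption of $\mu_\theta$ gives $[\theta-L,\theta+L]$ mass above $0.56$. So with high probability the median of a first batch of samples is within $L$ of $\theta$. Translation is continuous in $L^1$. Hence a grid around the median, whose size depends only on $\mu$ and $\eps$, contains a point $\theta'$ with $\dtv(\mu_{\theta'},\mu_\theta)\le\eps/4$. Apply Theorem~\ref{thm:yatracos} to this grid, with a second batch and accuracy $\eps/4$.

For part~2, the difference of two translates of a unimodal density changes sign only once. Their total variation distance thus equals their Kolmogorov distance. Output a translate that is nearest to the empirical distribution in Kolmogorov distance, up to $1/n$. The bound follows from the triangle inequality and the Dvoretzky--Kiefer--Wolfowitz inequality.

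For part~3, suppose first that $\eta>0$ is known. If $\eta\le1/20$, run the realizable learner on batches of size $\lfloor1/(20\eta)\rfloor$. As in Lemma~\ref{lem:free}, this gives error $O(\eta)$ with any desired confidence. For larger $\eta$, every output has error at most $20\eta$. Finally, a class that is $\alpha$-robustly learnable for every known $\eta$ is $3\alpha$-robustly learnable~\cite[Appendix~B]{BBKL23}.
\end{proof}

\section{A Separation with Brownian Noise}
\label{sec:brownian}

Let $W$ be standard Brownian motion on $[0,1]$, and let $(Vf)(x)=\int_0^xf(y)\,dy$. Write $G_i$ for the law of $V^iW$ on $C[0,1]$, and $\theta+G_i$ for its translate by $\theta$. Put $\pi_i=e^{-1}/i!$ and $\mu=\sum_{i\ge0}\pi_iG_i$. A sample from $\mu_\theta$ is then $\theta+V^IW$, where the \emph{order} $I$ is Poisson with mean one and the signal $\theta$ is any continuous function.

\begin{theorem}[Formal version of Theorem~\ref{inf:brownian}]\label{thm:brownian}
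The family $\cL_\mu$ is learnable, with sample complexity $\eps^{-1-o(1)}$ for each fixed $\delta$. On the other hand, for $j\ge1$ let $\eta_j=\sum_{i>j}\pi_i$. Then $\Rsub_{\cL_\mu}(n,\eta_j)\ge j\eta_j$ for every $n$, so $\cL_\mu$ is not subtractive robustly learnable.
\end{theorem}

Both parts come from the Cameron--Martin theorem (Theorem~\ref{thm:cm}). One sample of high order locates the components of much lower order. No finite number of samples of order at most $j$ locates the component of order $j$.

\begin{proof}
\emph{The learner.} Write the samples as $X_t=\theta+V^{I_t}W_t$. Almost surely, for $t\ne t'$, the difference $X_t-X_{t'}$ has exactly $\min\{I_t,I_{t'}\}$ continuous derivatives. The learner takes the first pair $(t,t')$ whose difference has the most derivatives, and outputs $\mu_{X_t}$. The chosen index is almost surely a function of the orders, so $W_t$ is still a standard Brownian motion.

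Suppose at least two samples have order at least $L$. Then $I_t\ge L$. For $i<L$ we can write $X_t-\theta=V^{i+1}u$, where $u=V^{I_t-i-1}W_t$ satisfies $\|u\|_2\le\|W_t\|_\infty/(L-1-i)!$. Theorem~\ref{thm:cm} and the binomial theorem give
\[
\dtv(\mu_{X_t},\mu_\theta)\le\sum_{i<L}\frac{\|W_t\|_\infty}{i!\,(L-1-i)!}+\sum_{i\ge L}\pi_i\le\big(1+\|W_t\|_\infty\big)\frac{2^{L}}{(L-1)!}.
\]
With probability $1-\delta/2$, any $O(L!\ln(2/\delta))$ samples include two of order at least $L$, provided the implied constant is large enough. With probability $1-\delta/2$, the factor $1+\|W_t\|_\infty$ is at most a constant $c_\delta$. The least $L$ with $c_\delta2^L/(L-1)!\le\eps$ satisfies $L=o(\ln(1/\eps))$ and $L!\le c_\delta L^22^L/\eps=\eps^{-1-o(1)}$.

\emph{The lower bound.} Deleting the orders above $j$ is a subtractive $\eta_j$-corruption, and
\[
\eta_j\le\pi_j\sum_{l\ge1}(j+1)^{-l}=\pi_j/j.
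\]
Draw the signal $\theta=V^jB$, where $B$ is an independent Brownian motion. Give any learner $n$ samples from the corrupted distribution, and let $h$ be its output. We show that almost surely $h$ and $\theta+G_j$ are mutually singular. Then $\dtv(h,\mu_\theta)\ge\pi_j\ge j\eta_j$ almost surely, which proves the theorem.

For $i<j$, the measures $\theta+G_i$ and $G_i$ have the same null sets, by Theorem~\ref{thm:cm}. So we may draw each sample of order $i<j$ from $G_i$ instead, without changing which events have probability zero. In this modified experiment, condition on the orders. Only the samples of order $j$ depend on $B$. If there are $m$ of them, then after relabeling, their $j$th derivatives are $B+W_1,\dots,B+W_m$. The process
\[
B-\frac1{m+1}\sum_{t=1}^m(B+W_t)=\frac{B-\sum_{t=1}^mW_t}{m+1}
\]
is jointly Gaussian with these derivatives and uncorrelated with them, hence independent of the sample. It is a Brownian motion scaled by $(m+1)^{-1/2}$.

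Now condition also on the sample and on $h$, and draw $\theta_1,\theta_2,\dots$ independently from the conditional law of $\theta$. Each difference $\theta_a-\theta_b$ with $a\ne b$ is $V^j$ applied to a nonzero multiple of a Brownian motion. Almost surely it is not of the form $V^{j+1}u$ with $u\in L^2$. By Theorem~\ref{thm:cm}, the measures $\theta_a+G_j$ are almost surely pairwise singular. They are then carried by disjoint sets $U_a$, and
\[
\sum_{a\ge1}\big(1-\dtv(h,\theta_a+G_j)\big)\le\sum_{a\ge1}h(U_a)\le1.
\]
The summands on the left are nonnegative, independent and identically distributed. They must therefore vanish almost surely, as required.
\end{proof}

\section{Conclusions}

We determined, up to constant factors and an additive $O(\eta+1/n)$, every way in which the error of distribution learning can depend on sample size and corruption. All of them occur for the translates of one distribution on the line. Neither having a single parameter, nor translation symmetry, nor a smooth density lets the realizable sample complexity control the robust one. A shape constraint such as unimodality does bound the robust sample complexity. The corresponding characterization for purely additive corruption must be different, by the positive result of~\cite{BBKL23}, and we do not address it here.

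\begin{thebibliography}{CDKL14}

\bibitem[BBKL23]{BBKL23} S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner. Distribution learnability and robustness. In \emph{NeurIPS}, 2023. Numbering follows arXiv:2406.17814.

\bibitem[BM84]{BM84} G.~R.~Blakley and C.~Meadows. Security of ramp schemes. In \emph{CRYPTO}, 1984.

\bibitem[Bog98]{Bogachev98} V.~I.~Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[CDKL14]{CDKL14} F.~Chierichetti, A.~Dasgupta, R.~Kumar, and S.~Lattanzi. Learning entangled single-sample Gaussians. In \emph{SODA}, 2014.

\bibitem[CGR16]{CGR16} M.~Chen, C.~Gao, and Z.~Ren. A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electronic Journal of Statistics}, 10:3752--3774, 2016.

\bibitem[CV25]{CV25} S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

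\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[HKLM22]{HKLM22} M.~Hopkins, D.~M.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.

\bibitem[Hub64]{Huber64} P.~J.~Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[JOR22]{JOR22} A.~Jain, A.~Orlitsky, and V.~Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.

\bibitem[LB23]{LB23} T.~Lechner and S.~Ben-David. Impossibility of characterizing distribution learning -- a simple solution to a long-standing problem. arXiv:2304.08712, 2023.

\bibitem[LBK25]{LBK25} T.~Lechner, A.~Bie, and G.~Kamath. On the learnability of distribution classes with adaptive adversaries. In \emph{ICML}, 2025.

\bibitem[Lep90]{Lepski90} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35(3):454--466, 1990.

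\bibitem[Yat85]{Yatracos85} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2):768--774, 1985.

\end{thebibliography}

\appendix

\section{Additional Preliminaries}

We collect the standard results used above.

\begin{proposition}[Chernoff bounds]\label{prop:chernoff}
Let $X$ be binomial with mean $m$, and let $m'\ge m$. Then $\P[X\le0.95\,m]\le e^{-m/800}$ and $\P[X\ge2m']\le e^{-m'/3}$. For every $x>m'$, also $\P[X\ge x]\le(em'/x)^x$.
\end{proposition}

\begin{proposition}[Majority selection]\label{prop:majority}
Let $h_1,\dots,h_t$ be independent, each within total variation distance $\eps$ of $p$ with probability at least $0.6$. With probability at least $1-e^{-t/50}$, some $h_i$ is within $2\eps$ of more than half of $h_1,\dots,h_t$, and every such $h_i$ is within $3\eps$ of $p$.
\end{proposition}

\begin{proof}
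By Hoeffding's inequality, more than half of the $h_i$ are within $\eps$ of $p$ with the stated probability. Both conclusions then follow from the triangle inequality.
\end{proof}

\begin{theorem}[Hypothesis selection~\cite{Yatracos85,DL01}]\label{thm:yatracos}
For every finite class $\mathcal H$ there is a learner that, given $O(\eps^{-2}\ln(2|\mathcal H|/\delta))$ samples from any distribution $q$, outputs $h$ with $\dtv(h,q)\le3\min_{h'\in\mathcal H}\dtv(h',q)+\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Cameron--Martin; see {\cite[Section~2.4]{Bogachev98}}]\label{thm:cm}
Let $G_i$ be as in Section~\ref{sec:brownian}, and let $f\in C[0,1]$. If $f=V^{i+1}u$ for some $u\in L^2[0,1]$, then $G_i$ and $f+G_i$ have the same null sets and Kullback--Leibler divergence $\|u\|_2^2/2$. In that case $\dtv(G_i,f+G_i)\le\|u\|_2/2$ by Pinsker's inequality. For every other $f$, the two measures are mutually singular.
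\end{theorem}

\end{document}
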